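# Lower Bounds for Hitting Translates of Convex Polytopes in ℝ³

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a set of points and a set of translates of a fixed convex shape, we want the fewest of the points that meet every translate. In the plane, local search gives a PTAS for this problem, whatever the shape. We show that in ℝ³ there is no PTAS for any full-dimensional convex polytope with rational vertices, unless P = NP. This includes axis-parallel unit cubes. With no complexity assumption, we show that for each such polytope local search can stop a constant factor away from the optimum, even if it may swap a small constant fraction of all the points at once. The main ingredient is a PCP theorem for graphs that are unions of a constant number of order-preserving matchings.

**Keywords** Hitting sets · Local search · Hardness of approximation · Unit cubes · Monotone expanders · Epsilon nets

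## 1 Introduction

A *hitting set* of a range space (P, 𝒟) is a subset of P that meets every range in 𝒟. We write OPT for the least size of a hitting set. In the geometric problem, P is a given finite set of points and the ranges are cut out by given objects.

Constant-factor approximations usually come from *ε-nets*, which are subsets of P meeting every range with at least ε|P| points. By a theorem of Brönnimann and Goodrich [7], efficiently computable weighted nets of size O(1/ε) give such an approximation. Nets of this size exist for pseudo-disks in the plane, for half-spaces in ℝ³, and for axis-parallel unit cubes in ℝ³ [10]. Laue [17] extended the last result to the translates of any fixed polytope in ℝ³.

Mustafa and Ray [18] name these three families and give a PTAS for the first two. Their algorithm, *k-level local search*, starts from P and keeps exchanging at most k points of the current hitting set for fewer points. Its ratio is 1 + O(1/√k). In particular, the translates of any convex shape in the plane have a PTAS. Chan and Har-Peled [9] independently found the same method for independent sets, and it has since been extended to many other families [2, 14]. Jartoux and Mustafa [16] showed that the dependence on k is tight.

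On the negative side, Chan and Grant [8] proved APX-hardness for unit balls in ℝ³, for half-spaces in ℝ⁴, and for covering points by cubes in ℝ³ of *nearly* equal sizes. These results leave out the third family, and to our knowledge it has remained open whether unit cubes have a PTAS. There were reasons to expect one. The union of n unit cubes in ℝ³ has complexity O(n) [5], as is the case for half-spaces and pseudo-disks. Moreover, if the hitting points may be placed anywhere, shifting gives a PTAS [15].

### 1.1 Our Contributions

**Hardness for Every Polytope** Throughout, K is a fixed closed convex polytope in ℝ³ with non-empty interior and rational vertices.

**Theorem 1.1** *For every such K there is an ε_K > 0 for which it is NP-hard to approximate the minimum hitting set for translates of K within a factor 1 + ε_K. This holds even if each translate contains two points, each point lies in at most three translates, and all translation vectors are shorter than any fixed θ > 0.*

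The hard instances lie just outside the reach of [18]. Their points are in two parallel planes, and on each plane the ranges are single points or homothets of one convex polygon. Each plane alone is therefore an instance with pseudo-disks, after a slight perturbation.

**Corollary 1.2** *For every such K, covering a given point set by the fewest of a given set of translates of K has no PTAS, unless P = NP.*

*Proof* We have p ∈ u − K if and only if u ∈ p + K. Apply Theorem 1.1 to −K. □

For local search, no complexity assumption is needed.

**Theorem 1.3** *For every such K there are an ε_K > 0 and instances with an arbitrarily large number N of points on which k-level local search, for every 1 ≤ k ≤ ε_K N, can stop at a hitting set of size at least (1 + ε_K)·OPT.*

Like Chan and Grant, we encode vertex cover in a subdivided graph. Their reductions start from an arbitrary cubic graph, and we do not know how to represent such graphs with unit cubes. What every polytope can represent is an *order-preserving* matching between two rows of points. We therefore prove that vertex cover remains hard to approximate on unions of a constant number of such matchings (Theorem 2.1).

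**Limits of Local Search for ε-nets** Mustafa and Ray also show that 3-level local search finds ε-nets of size O(1/ε) for unit squares, and they suggest that the method may work for many other geometric range spaces. As a side result, we give two simple examples in ℝ³ where it fails, although nets of size O(1/ε) exist.

**Theorem 1.4** *In each of the following cases there are arbitrarily large point sets P and finite families of ranges on which k-level local search can stop at an ε-net of size ε|P|, where ε = 1/(k + 1):*

1. *the ranges are axis-parallel unit cubes and k = 6;*
2. *the ranges are translates of one tetrahedron and k ≥ 1 is arbitrary.*

This does not contradict their conjecture, which concerns half-spaces and r-admissible regions.

**Organization** Section 2 proves Theorems 1.1 and 1.3, and Section 3 proves Theorem 1.4.

## 2 Hardness of Hitting Translates of a Polytope

**Monotone Graphs** A partial map f on a linearly ordered set is *increasing* if v < w implies f(v) < f(w) on its domain. A graph is *d-monotone* if it is given by a linear order on its vertices and d increasing partial maps f_i, with an edge {v, f_i(v)} whenever f_i(v) is defined. Loops and parallel edges are allowed. Products of ordered sets are ordered lexicographically, with the first coordinate most significant. We write τ(G) for the size of a minimum vertex cover of G.

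**Theorem 2.1** *There are constants d and δ > 0 such that, given a d-monotone graph G on n vertices and an integer τ₀ ≤ n, it is NP-hard to distinguish τ(G) ≤ τ₀ from τ(G) ≥ τ₀ + δn.*

We pass through constraint systems. A *(d, s)-system* consists of an ordered set V, increasing partial maps f_1, …, f_d on V, and a constraint on each *arc* (v, f_j(v)). Labels are bit strings of a common length at most s. Each constraint is a circuit of size at most s that reads the labels of the two ends of its arc. The system is *δ-unsatisfiable* if every labeling of V violates at least δ|V| arcs.

**Lemma 2.2** *For all d and δ > 0 there are constants d′, δ′ > 0 and c, and two reductions from (d, s)-systems on V, with s ≥ 4, to (d′, s′)-systems on a set V′. Both take satisfiable systems to satisfiable ones and δ-unsatisfiable systems to δ′-unsatisfiable ones. Their parameters are*

*(a) s′ ≤ (log₂ s)^c and |V′| ≤ s^c·|V|;*

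*(b) s′ ≤ c and |V′| ≤ exp(s^c)·|V|.*

*Each runs in time polynomial in its bound on |V′|.*

*Proof of Theorem 2.1* A Boolean formula of size s is a system with one vertex and one loop, and this system is either satisfiable or 1-unsatisfiable. Apply reduction (a) twice and then reduction (b). The number of vertices is multiplied by s^{O(1)}, then by (log s)^{O(1)}, and then by exp((log log s)^{O(1)}). So in polynomial time we obtain a system with a constant number d₁ of maps and a label set Σ of constant size. It is satisfiable if the formula is, and δ₁-unsatisfiable otherwise, for a constant δ₁ > 0.

Define G on V × Σ. Join (v, a) to (v, b) whenever a ≠ b. Join (v, a) to (f_j(v), b) whenever the pair (a, b) violates that arc. The edges with fixed (a, b), or fixed (j, a, b), form an increasing map, so G is O(1)-monotone.

A satisfying labeling gives an independent set of size |V|. Conversely, an independent set of size |V| − μ labels all but μ vertices and satisfies every arc between labeled vertices. Each vertex is on at most 2d₁ arcs, so in the unsatisfiable case 2d₁μ ≥ δ₁|V|. Take τ₀ = |V||Σ| − |V|. □

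The proof of the lemma uses three known results. All distances are relative Hamming distances.

**Theorem 2.3** (Monotone expanders [6]) *There are constants d₀ and κ > 0 such that for every n one can construct, in time polynomial in n, a set Ψ of at most d₀ increasing partial maps on [n] = {1, …, n} with |Ψ(S)| ≥ (1 + κ)|S| whenever |S| ≤ n/2. Here Ψ(S) is the union of the images of S.*

**Theorem 2.4** (PCPs of proximity [3, 12]) *For every γ > 0 there are a constant r₀ and a polynomial-time algorithm that turns a circuit C into a list of tests, a power of two in number, each reading r₀ bits of a pair of strings (x, π). If C accepts x, then some π passes all the tests. If no accepted input is within distance γ of x, then every π fails at least half of the tests.*

**Theorem 2.5** (Low-degree test [1]) *There are constants α, C₀ ≥ 2 with the following property. Let h ≥ 1, let 𝔽 be a finite field with at least αh³ elements, and let F: 𝔽^m → 𝔽. Suppose that for uniform x, y ∈ 𝔽^m, the function t ↦ F(x + ty) has expected distance at most β from the polynomials of degree at most h. Then F is within distance C₀β of a polynomial of total degree at most h.*

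The last theorem is usually stated with distance 2β, for β below an absolute constant. For larger β the form above is trivial.

The three rounds in the proof of Theorem 2.1 follow the composition scheme of [1]. Within a round, we replace each variable by a cloud of copies joined by an expander, as in [19]. We order the copies as in the monotone replacement product of Dvir and Wigderson [13]. PCPs on other structured graphs appear in [11].

The difficulty is that a test reads arbitrary positions of a proof, and this respects no order. We overcome it by storing the proof in the *top-degree part* of a polynomial. A bit can then be read from any line in the appropriate direction, so all queries become translations. In degree one this is the self-correction of [4].

*Proof of Lemma 2.2* Let f_0 be the identity, and let J(v) be the set of j ∈ {0, …, d} for which f_j(v) is defined.

*Step 1: tests that read few bits.* Encode labels with a binary linear code E of polynomial length and distance at least 1/4. A Reed–Solomon code concatenated with a Hadamard code will do. Each vertex v now holds a string

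σ_v = (B_0^v, …, B_d^v, π_v),

in which each block B_j^v has the length of a codeword.

Let C_v be a circuit of size s^{O(1)} that checks two things: the blocks are codewords E(a_0), …, E(a_d), and (a_0, a_j) satisfies the arc (v, f_j(v)) for every j ∈ J(v) with j ≥ 1. Apply Theorem 2.4 to C_v with γ = 1/(20(d + 1)).

The *test at v* runs a random one of the resulting tests. It also chooses a random position in a block and checks that B_j^v and B_0^{f_j(v)} agree there, for all j ∈ J(v). By padding and repetition, we may assume that all strings have the same length L ≥ 4 and all tests use the same set R of random seeds, with L, |R| ≤ s^{O(1)}. On seed ρ, the test at v reads positions i_1, …, i_r of the strings σ_{f_j(v)}, j ∈ J(v). The positions depend on (v, ρ), and r is a constant.

If the system is satisfiable, suitable strings pass every test. Suppose instead that it is δ-unsatisfiable. Fix any strings, let rej(v) be the probability that the test at v rejects, and call v *good* if rej(v) < 1/20.

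For good v, the blocks are each within distance 1/20 of codewords E(a_0^v), …, E(a_d^v) that C_v accepts. Give v the label a_0^v, and label the other vertices arbitrarily. If v and w = f_j(v) are both good, then E(a_j^v) and E(a_0^w) are within distance 3/20 < 1/4. Hence they are equal, and the arc is satisfied. It follows that at least δ|V|/(2d) vertices are not good, and so

Σ_v rej(v) ≥ δ|V|/(40d).  (1)

*Step 2: queries that are translations.* Choose integers m, h ≥ 1, a prime q ≥ αh³, and vectors z_1, …, z_L ∈ 𝔽^m, where 𝔽 = 𝔽_q. We require that every string in {0,1}^L equal (P(z_1), …, P(z_L)) for some homogeneous polynomial P of degree h, possibly zero. The two choices we need are given in Step 4.

For v ∈ V, ρ ∈ R, y ∈ 𝔽^m and t = (t_0, …, t_r) ∈ 𝔽^{r+1}, put

u = u(v, ρ, y, t) = t_0·y + t_1·z_{i_1} + … + t_r·z_{i_r}.

Let P have degree at most h, and let P^top be its homogeneous part of degree h. Then for all x and y and for 1 ≤ l ≤ r,

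the coefficient of t_l^h in P(x + u) is P^top(z_{i_l}).  (2)

We introduce two kinds of variables.

- A *point variable* (v, x), with x ∈ 𝔽^m, holds an element F_v(x) ∈ 𝔽.
- A *test variable* (v, ρ, y, x), with x, y ∈ 𝔽^m, holds polynomials Q_j(t) of total degree at most h, one for each j ∈ J(v).

The value of a test variable is *legal* if the coefficients of t_1^h, …, t_r^h in the Q_j are bits on which the test at v with seed ρ accepts. For j ∈ J(v), the *comparison* (v, ρ, y, x, t, j) checks that this value is legal and that

Q_j(t) = F_{f_j(v)}(x + u).

If some strings pass every test, let F_v be a homogeneous polynomial representing σ_v, and let the Q_j be the corresponding restrictions. By (2), every comparison succeeds.

Now let the system be δ-unsatisfiable, and give the variables any values. Let β_v be the probability, over uniform (ρ, y, x, t), that the comparison fails for some j ∈ J(v).

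For fixed ρ and t_1, …, t_r, the map t_0 ↦ x + u is a uniformly random line, and Q_0 has degree at most h in t_0. By Theorem 2.5, F_v is within distance C₀β_v of a polynomial P_v of degree at most h. Define the i-th bit of σ_v to be P_v^top(z_i) if this value is 0 or 1, and to be 0 otherwise.

Suppose that the test at v with seed ρ rejects these strings, and consider any x and y. By (2), either the value of (v, ρ, y, x) is illegal, or some Q_j differs from the polynomial t ↦ P_{f_j(v)}(x + u). In the second case the two disagree on at least half of all t, by the Schwartz–Zippel lemma, since q ≥ 2h. Over random (ρ, y, x, t) the point x + u is uniform, so

rej(v)/2 ≤ β_v + C₀ Σ_{j ∈ J(v)} β_{f_j(v)}.

We sum over v, using (1) and the injectivity of each f_j. This gives

Σ_v β_v ≥ δ₂|V|, where δ₂ = δ / (80d(1 + C₀(d + 1))).  (3)

*Step 3: increasing maps.* Translations of 𝔽^m do not preserve lexicographic order, but translations of ℤ^m do. Define the integer boxes

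A = [0, q)^m, W = [0, mq)^m, X = [0, (m + 1)q)^m.

Then W + A ⊆ X and |X|/|W| = (1 + 1/m)^m < 3. Put

Ω = R × 𝔽^m × 𝔽^{r+1} × A and V′ = {test, point} × Ω × V × X.

Here R, 𝔽 and {test, point} are ordered arbitrarily. We write elements of Ω as ω = (ρ, y, t, a).

The vertex (test, ω, v, x) is a copy of the test variable (v, ρ, y, x mod q). Its *cloud* is obtained by varying (t, a). The vertex (point, ω, v, x) is a copy of the point variable (v, x mod q). Its cloud is obtained by varying ω. Values are written as bit strings of a common length, and every string is read as some value.

There are two kinds of arcs.

- *Equality arcs* require equal labels. On the test vertices, they are given by the maps of Theorem 2.3 acting on the coordinate (t, a). On the point vertices, they are given by such maps acting on ω. The other coordinates stay fixed. This gives at most 2d₀ increasing maps on V′.
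- *Comparison arcs* are indexed by ω ∈ Ω, v ∈ V, j ∈ J(v) and w ∈ W. Let b ∈ A be congruent to a + u(v, ρ, y, t) modulo q. The arc is

  (test, ω, v, w + a) → (point, ω, f_j(v), w + b),

  and it carries the comparison (v, ρ, y, (w + a) mod q, t, j).

For fixed j, the comparison arcs form an increasing map. Indeed, this map keeps ω, applies f_j to v, and translates the last coordinate by a vector depending only on (ω, v). So we may take d′ = 2d₀ + d + 1. In the satisfiable case, giving each copy the value of its variable satisfies every arc.

In the δ-unsatisfiable case, take a labeling that violates μ arcs. Relabel each cloud with its most frequent label. Any other label class S occupies at most half of its cloud, so at least κ|S| violated equality arcs start in S. Hence at most μ/κ vertices are relabeled. A vertex is on at most d + 1 comparison arcs, so at most (1 + (d + 1)/κ)μ comparison arcs are now violated.

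Fix w ∈ W. Every x ∈ 𝔽^m has exactly one representative in w + A. Reading the cloud labels at these representatives gives values to all the variables of Step 2. The comparison arcs with this w perform every comparison of Step 2 on these values exactly once. By (3), at least δ₂|Ω||V| of them are violated. Summing over w gives

(1 + (d + 1)/κ)·μ ≥ δ₂|Ω||V||W| ≥ δ₂|V′|/6.

So the new system is δ′-unsatisfiable for a constant δ′ > 0.

*Step 4: parameters.* We have

|V′| = 2|R|·q^{2m+r+1}·((m + 1)q)^m·|V|.

The new labels and circuits have size polynomial in h and log q, because r and d are constants. In both reductions, let q be the least prime that is at least αh³.

For (a), let g = ⌈log₂ L⌉, m = 1 + ⌈log L / log g⌉ and h = gm. Take distinct vectors z_i in {1} × {0, …, g − 1}^{m−1}. Any values on this grid are interpolated by a polynomial of degree at most h in the last m − 1 coordinates, which we make homogeneous using the first coordinate. Here h and q are polylogarithmic in L, and m·log(mq) = O(log L). The bounds in (a) follow.

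For (b), let h = 1 and m = L, and let the z_i be the standard basis. Then q and s′ are constants, and |V′| ≤ |R|·L^{O(L)}·|V|. □

**Stretching a Graph** A *(p, r)-stretching* G\* of a graph G is built as follows. Each vertex is replaced by a path with vertices numbered 0, …, 2p. Each edge vw is replaced by a path with 2r new inner vertices, r ≥ 1, from an even-numbered vertex of the path of v to an even-numbered vertex of the path of w. Put M = p|V(G)| + r|E(G)|.

**Claim 2.6** *A vertex cover C of G gives a vertex cover C\* of G\* of size |C| + M, with p + 1 vertices on the path of each v ∈ C. Conversely, a vertex cover S of G\* gives a vertex cover of G of size at most |S| − M, which contains every v whose path has more than p vertices of S. In particular, τ(G\*) = τ(G) + M.*

*Proof* Take the even-numbered vertices on the path of v if v ∈ C, and the odd-numbered ones otherwise. Every edge path now has a chosen end, so r of its inner vertices suffice to cover it.

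Conversely, S has at least p vertices on each vertex path. If it has exactly p, they are the odd-numbered ones. Let C be the set of v for which it has more. On each edge path S has at least r inner vertices, and it has at least r + 1 if C misses that edge. Add to C one end of each missed edge. □

**Representation by Translates** We now turn to the geometry.

**Lemma 2.7** *Fix K and d. There are constants p and r such that, for every fixed θ > 0, a polynomial-time algorithm does the following. Given a d-monotone graph G, it outputs a (p, r)-stretching G\* of maximum degree at most three whose vertices are points of ℝ³. For each edge of G\*, it outputs a translate of K, by a vector shorter than θ, that contains the two ends of the edge and no other vertex.*

*Proof* Let G have vertex set [n] and maps f_0, …, f_{d−1}.

*Reduction to two planes.* Choose rational affine coordinates in which K has a unique lowest vertex (0,0,0) and a unique highest vertex (0,0,1). Near each of them K is a cone. So there are convex polygons Q⁻ and Q⁺ such that, for small λ ≥ 0, the sections of K at heights λ and 1 − λ are λQ⁻ and λQ⁺.

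We place *lower points* at height 0 and *upper points* at height 1. For x ∈ ℝ² and small λ > 0:

- K + (x, −λ) meets the lower plane in x + λQ⁻ and misses the upper plane.
- K + (x, λ) meets the upper plane in x + λQ⁺ and misses the lower plane.
- K + (x, 0) meets each of the two planes in the single point x.

It therefore suffices to draw G\* in a bounded part of ℝ², and then scale the drawing down, so that every edge is of one of three types. It may join an upper and a lower point in the same position. It may join two lower points that a positive homothet of Q⁻ cuts out from the lower points. Or it may join two upper points that a positive homothet of Q⁺ cuts out from the upper points.

We use compass directions in ℝ². A direction is *tangent* to a polygon at a vertex if the line through that vertex in that direction meets the polygon nowhere else.

*The sites.* We first fix a rational configuration that depends only on K and d. After a linear change of coordinates, Q⁺ has a south side running from west to east. Let H₁ = Q⁺. Let a be the east end of its south side, and let b be the easternmost of its northernmost points. Then b − a is a positive multiple of a vector g = (β, 1).

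Choose ℓ = (1, ζ), with ζ > 0 so small that ℓ is tangent to H₁ at a, that ζβ < 1, and that ℓ is parallel to no side of Q⁻. Then ℓ is tangent to Q⁻ at two vertices. Let u be the vector from one of them to the other.

Let H₂ be a homothet of Q⁺ whose south side runs east from b to a point c. Choose its size so that c − a is not parallel to u; this excludes at most one size. The following hold:

- c ∉ H₁ and a ∉ H₂.
- ℓ is tangent to H₂ at c.
- Every direction of sufficiently small negative slope is tangent at b to both H₁ and H₂.

Let Δ be a positive multiple of u so long that the sets (H₁ ∪ H₂) + jΔ are pairwise disjoint. For 0 ≤ j < 2d, the *upper sites* are

a_j = a + jΔ, b_j = b + jΔ, c_j = c + jΔ.

The *frame* of the pair a_j, b_j is H₁ + jΔ, and the frame of the pair b_j, c_j is H₂ + jΔ.

Divide each segment a_j a_{j+1} into 2t equal parts, and each segment c_{2i} c_{2i+1} into 2t + 1 equal parts. The division points, including the ends, are the *lower sites*. They lie on two distinct lines parallel to u. The frame of the two ends of a part is the homothet of Q⁻ that has them as its two ℓ-tangent vertices. This frame meets their line only in that part. If the constant t is large enough, it misses the other line.

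Thus each frame has its two sites as vertices and contains no other site of the same plane.

*The points.* Let η = γ/n, where γ > 0 is a small rational constant. The path of a vertex v ∈ [n] consists of the lower points x + ηvℓ, as x runs through the lower sites from a_0 to a_{2d−1}. Thus p = t(2d − 1), and the points at the sites a_j are even-numbered.

For v, w ∈ [n], define

o(w, v) = wℓ − ζ(w + ηv)g = ((1 − ζβ)w − ζβηv, −ζηv).

Consider the edge of G from v to w = f_i(v). Its path runs from the lower point a_{2i} + ηvℓ to the lower point a_{2i+1} + ηwℓ. Its inner vertices are, in order:

1. the upper points a_{2i} + ηvℓ, b_{2i} + η·o(v, v) and c_{2i} − η²vℓ;
2. the lower points x − η²vℓ, for the 2t + 2 sites x from c_{2i} to c_{2i+1};
3. the upper points c_{2i+1} − η²vℓ, b_{2i+1} + η·o(w, v) and a_{2i+1} + ηwℓ.

So r = t + 4. Each f_i is injective, so the maximum degree is at most three. Every point is within O(γ) of its site.

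*The ranges.* Each edge of G\* between the two planes joins points in the same position. Every other edge joins points y and y′ at the two sites x and x′ of some frame H.

In each case y′ − y is parallel to x′ − x. For lower points, the two offsets from the sites are equal. For the sites a_j and b_j, the offsets differ by a multiple of g. For the sites b_j and c_j, both offsets have second coordinate −ζη²v.

Hence there is a homothet H′ of H whose corresponding vertices are y and y′. It is within O(γ) of H. For small γ it is therefore a positive homothet, and it contains no point of that plane at any other site.

It remains to exclude the other points at x and x′. It suffices to show that the difference of any two points at one of these sites is tangent to H there. At every site other than the b_j, this difference is parallel to ℓ, which is tangent.

Two points at b_j differ by η(o(w′, v′) − o(w, v)), where we may assume v < v′. Then w < w′. For even j this holds because w = v and w′ = v′, and for odd j it holds because *the map f_i is increasing*. The first coordinate of o(w′, v′) − o(w, v) is thus at least 1 − ζβ − ζ|β|γ. Its second coordinate lies in [−ζγ, 0). For small γ this is a direction of small negative slope, so it is tangent to both frames at b_j.

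All coordinates are rationals with O(log n) bits. □

*Remark* The incidences on the boundaries are not essential. Enlarging K very slightly about an interior point makes them interior and creates no new ones. We can then rescale the whole instance.

*Proof of Theorem 1.1* Apply Lemma 2.7 to the graph of Theorem 2.1. The hitting sets are exactly the vertex covers of G\*. By Claim 2.6, it is NP-hard to distinguish OPT ≤ τ₀ + M from OPT ≥ τ₀ + M + δn. Since τ₀ + M ≤ (1 + p + rd)n, the theorem follows. □

**Failure of Local Search** The same representation turns a monotone expander into a bad local optimum.

*Proof of Theorem 1.3* Let B = [2n], and let R be a disjoint copy of [n], ordered after B. Take the maps of Theorem 2.3 on B, together with the identity. Fix h with (1 + κ)^h ≥ 2.

Join v ∈ B to ⌈f(v)/2⌉ ∈ R for every composition f of h of these maps that is defined at v. Splitting each f according to the parity of its value shows that this bipartite graph G is O(1)-monotone.

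Let A ⊆ B have at most n/2 elements. Its images under the compositions cover at least min(2|A|, n) = 2|A| elements of B. So its neighborhood in G satisfies |N_G(A)| ≥ |A|.

Both B and R are vertex covers of G. Apply Lemma 2.7, which gives an instance with N = Θ(n) points and M = O(n). By Claim 2.6, the hitting set B\* has size 2n + M, while OPT ≤ n + M. Local search can reach B\* by deleting the other points one at a time.

Suppose that a smaller hitting set S omits at most n/2 points of B\*. Claim 2.6 gives a vertex cover C of G with |C| < 2n. For every v in A = B ∖ C, the set S omits a point of B\* on the path of v. Hence |A| ≤ n/2. But C contains both B ∖ A and N_G(A), so |C| ≥ 2n, a contradiction. Thus k-level local search stops at B\* for every k ≤ n/2. □

## 3 Lower Bounds on ε-nets Found by Local Search

As in [18], the search starts with the net P and exchanges at most k of its points for fewer points for as long as it can. Both examples realize the same range space.

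**Claim 3.1** *Let P be the disjoint union of sets Y, Z_1, …, Z_k of n points each. Let the ranges be the sets {y} ∪ Z_j, for y ∈ Y and 1 ≤ j ≤ k. For ε = 1/(k + 1), k-level local search can stop at Y.*

*Proof* Every range has more than ε|P| points, so the ε-nets are exactly the hitting sets. The set Y is one, and it can be reached by deletions. A net that omits some y ∈ Y must meet all k sets Z_j. A swap adds at most k − 1 points, so no swap applies to Y. □

*Proof of Theorem 1.4* For unit cubes, let Y consist of n points on the line spanned by (1,1,1), all within distance 1/10 of the origin. There are six vectors σ ∈ {−1, 1}³ other than ±(1,1,1). For each of them, let Z_σ consist of n points within distance 1/10 of σ/2.

Consider the cube with opposite corners y ∈ Y and y + σ. It contains Z_σ and misses the other five sets. It contains no other point of Y, because σ has coordinates of both signs. So Claim 3.1 applies with k = 6.

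For the second case, let T be the tetrahedron with vertices (±1, 0, 1) and (0, ±1, 0). Put

Y = {(0, i/n, 1) : i ∈ [n]} and Z_j = {(j/k, i/n, 0) : i ∈ [n]}.

The translate T + (j/k, i/n, 0) contains exactly the i-th point of Y and the set Z_j. So Claim 3.1 applies for every k. □

## 4 Future Work

Our constants ε_K are very small, and the best approximation ratio for unit cubes remains unknown. Theorem 1.1 and the result for unit balls [8] suggest that no convex body in ℝ³ admits a PTAS. Our proof needs the body to be a polyhedral cone near two opposite points, so it does not apply to a circular cylinder, for example.

For ε-nets, Theorem 1.4 rules out every constant level of local search for tetrahedra, but only levels up to six for unit cubes. We do not know whether some higher constant level always gives nets of size O(1/ε) for unit cubes.
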